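\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref,titlesec}
\titleformat{\section}{\large\bf}{\thesection}{1em}{}
\titleformat{\subsection}[runin]{\bf}{\thesubsection}{1em}{}[.]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cK}{{\cal K}}
\newcommand{\cH}{{\cal H}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cJ}{{\cal J}}
\newcommand{\cR}{{\cal R}}
\newcommand{\lt}{\lambda_{\rm typ}}

\title{\bf\large Large deviations of the largest eigenvalue for deformed real Wigner matrices
with a power-law edge: subleading term and size of the condensate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

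\begin{abstract}
We consider real symmetric $N\times N$ matrices $H+V$, where $H$ is a Wigner matrix and $V$ is the
diagonal matrix of quantiles of a compactly supported density which vanishes with an exponent
$\alpha>0$ at its upper edge. For Gaussian $H$, Le Doussal predicted that when the largest eigenvalue
is forced to a level $\lambda$ beyond a threshold $\lambda_e$, the occupation measure of its
eigenvector acquires an atom at the edge of $V$. We prove this for three kinds of $H$ which share the
same rate function $\cL$, and show that neither the rate function nor the atom has a universal
refinement. For the GOE the atom sits on one site, and
$\log\P(\lambda_{\max}\ge\lambda)=-N\cL(\lambda)+O(\log N)$. For $\pm1$ entries it spreads over order
$N^{(2+\alpha)/(3+2\alpha)}$ sites with an explicit profile, and the logarithm of the probability has
a further term of order $N^{(2+2\alpha)/(3+2\alpha)}$, whose coefficient we compute. We obtain
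analogous results for the GOE with its diagonal erased, and for all bounded symmetric entries of unit
variance whose Laplace transform is strictly below the Gaussian one. In particular, matching finitely
many moments with the GOE does not ensure localization on one site. For these $V$ this answers a
question of McKenna.
\end{abstract}

\section{Introduction}

\subsection{Full rank deformations: background}
Let $M=JH+V$, where $H$ is an $N\times N$ Wigner matrix with limiting spectrum $[-2,2]$, and
$V={\rm diag}(v_1,\dots,v_N)$ has a limiting density $\rho$ with upper edge $v_e$. The largest
eigenvalue of $M$ is the ground state energy of an anisotropic spherical spin glass. For the GUE it is
also the optimal energy of a directed polymer with columnar disorder \cite{KLO}. The limiting spectral
measure $\nu$ of $M$ is the free convolution of $\rho$ with a semicircle \cite{Pastur,Biane}.

If $\rho(v)$ vanishes like $(v_e-v)^\alpha$ with $\alpha>1$, there is a localized phase $J<J_c$. For
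i.i.d.\ $v_i$, Lee and Schnelli \cite{LS} proved that in this phase the top eigenvector typically has a
positive fraction of its mass on one site, for any subexponential law of the entries of $H$. Ikeda
\cite{Ikeda} described the transition as a Bose--Einstein condensation.

\subsection{Large deviations and purpose of this work}
The upper tail of the largest eigenvalue is $e^{-N\cL(\lambda)+o(N)}$ in the real case. McKenna
\cite{McK} proved this for the GOE and, below a threshold $\lambda_e$, for sharp sub-Gaussian entries
such as $\pm1$. Husson and McKenna \cite{HM} removed the restriction to $\lambda<\lambda_e$. Boursier
and Guionnet \cite{BG} allowed an outlier in $V$ in the Gaussian case.

Le Doussal \cite{LD} derived an explicit form of $\cL$ with replicas. He also predicted the occupation
measure $\sum_ix_i^2\delta_{v_i}$ of the top unit eigenvector $x$ in the rare event. For
$\lambda>\lambda_e$ it has an atom at $v_e$. He stressed that this is a statement about polymer
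localization, and left eigenvector localization aside. McKenna had asked whether the eigenvector is
delocalized below $\lambda_e$ and localized above it \cite[Question 2.19]{McK}.

We ask how far the two results of \cite{LD} can be sharpened. How small is the error $o(N)$, and how
many sites carry the atom? The two questions turn out to have a common answer. In the ensembles that we
treat, a departure from the GOE acts on the condensate as a repulsive interaction. It spreads the atom
over $N^\zeta$ sites at a cost $N^\gamma$. We compute both exponents, the profile and the coefficient
of the cost. The exponent $\gamma$ can be arbitrarily close to $1$.

To our knowledge, no earlier work on full rank deformations identifies the subleading term or the
conditional eigenvector beyond $\lambda_e$. For a rank one deformation of the GOE the eigenvector was
studied in \cite{BiG}. For $V=0$, conditional localization was proved in \cite{AGH,CDG} for entries
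which are \emph{not} sharp sub-Gaussian. There the localization changes the rate function. Here the
rate function stays Gaussian and the structure of the eigenvector is selected at a lower order.

Our proof uses the tilt by spherical integrals of Guionnet and Husson \cite{GH}. From Cook, Ducatez
and Guionnet \cite{CDG} we borrow the coupling of tilted laws and the use of the intermediate value
theorem to choose the tilt. Condensates spread over many modes are known in the theory of the Bose gas
\cite{BLP,MV}.

\section{Main results}

After shifting and rescaling $V$ we may take $v_e=0$ and $J=1$, so $M=H+V$. This covers both phases.
The eigenvalues of $M$ are $\lambda_1\ge\lambda_2\ge\cdots$, and $x$ is a unit eigenvector for
$\lambda_1$.

\medskip\noindent{\bf The deformation.} Let $\epsilon:[0,1]\to[0,\infty)$ be nondecreasing with
$\epsilon(0)=0$, and let $\rho$ be the image of Lebesgue measure under $-\epsilon$. We assume
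throughout that
\be\label{V}
v_i=-\epsilon\Big(\frac{i-1}N\Big),\qquad \lim_{t\to0}\frac{\epsilon(t)}{t^a}=b\in(0,\infty),
\qquad a=\frac1{1+\alpha},\quad\alpha>0 .
\ee
A density $\rho(v)\simeq c|v|^\alpha$ gives $b=((1+\alpha)/c)^a$.

\medskip\noindent{\bf The ensembles.} Let $H_{ij}=H_{ji}=\sqrt{(1+\delta_{ij})/N}\,\xi_{ij}$, with
$(\xi_{ij})_{i\le j}$ independent. We treat three cases.
\begin{itemize}
\item[(G)] The $\xi_{ij}$ are standard Gaussian. This is the GOE.
\item[(Z)] The same, but with $\xi_{ii}=0$.
\item[(B$_m$)] The $\xi_{ij}$ are copies of a bounded symmetric variable $\xi$ of variance one, and
\[
d(t):=t^2/2-\log\E e^{t\xi}>0\quad\text{for all }t\ne0 .
\]
The integer $m\ge2$ and the constant $d_m>0$ are defined by $d(t)\simeq d_mt^{2m}$ as $t\to0$.
\end{itemize}
Uniform signs satisfy (B$_2$) with $d_2=1/12$.

\medskip\noindent{\bf The leading order.} For $z\ge0$ put $G(z)=\int\rho(dv)/(z-v)$ and $f(z)=z+G(z)$.
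The function $f$ is strictly convex. Put $\lt=\min f$ and $\lambda_e=f(0)$, which is finite because
$\alpha>0$. For $\lambda>\lt$ let $z_+$ be the largest root of $f(z)=\lambda$. Let $z_-$ be the other
root if $\lambda<\lambda_e$, and $z_-=0$ otherwise. The rate function and the occupation measure of
\cite{LD} are
\begin{align}
\cL(\lambda)&=\frac{(z_+-z_-)(2\lambda-z_+-z_-)}4+\frac12\int\log\frac{z_--v}{z_+-v}\,\rho(dv),\label{L}\\
\rho_\lambda(dv)&=\frac{\rho(dv)}{(z_+-v)(z_--v)}+r_c\,\delta_0(dv),\qquad
r_c=\frac\Delta{z_+},\qquad\Delta=(\lambda-\lambda_e)_+ .\label{occ}
\end{align}

\subsection{First result: the subleading term}
Set $(m,r,g)=(2,1,\frac14)$ in case (Z), and $(r,g)=(2,d_m/2)$ in case (B$_m$). Put $h=r(m-1)$. Define
the exponents $\zeta$ and $\gamma$ by
\be\label{balance}
\gamma=1-a+a\zeta=\frac{mr}2-h\zeta .
\ee
Their values are
\[
\renewcommand{\arraystretch}{2.1}
\begin{array}{c|c|c|c}
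 &{\rm (Z)}&({\rm B}_2)&({\rm B}_m)\\\hline
\zeta&\dfrac1{2+\alpha}&\dfrac{2+\alpha}{3+2\alpha}&\dfrac{(m-1)(1+\alpha)+1}{2(m-1)(1+\alpha)+1}\\
\gamma&\dfrac{1+\alpha}{2+\alpha}&\dfrac{2+2\alpha}{3+2\alpha}&1-\dfrac{m-1}{2(m-1)(1+\alpha)+1}
\end{array}
\]
In all cases $\max(\zeta,\frac12)<\gamma<1$. With $I=\int_0^1(1-t^a)^{1/(m-1)}dt$, define $\tau$ and
$\cK$ by
\be\label{K}
\tau^{a+h}=\frac{2grm}{b\,I^h}\Big(\frac{am}{m-1+am}\Big)^{r-1}\Delta^{mr-1},\qquad
\cK(\lambda)=\frac{h+a}{2r(m-1+am)}\,b\,\Delta\,\tau^a .
\ee

\begin{theorem}\label{T1}
Assume \eqref{V} and fix $\lambda>\lambda_e$. As $N\to\infty$,
\[
\log\P(\lambda_1\ge\lambda)=
\begin{cases}
-N\cL(\lambda)+O(\log N)&\text{in case {\rm(G)}},\\
-N\cL(\lambda)-(\cK(\lambda)+o(1))\,N^\gamma&\text{in cases {\rm(Z)} and {\rm(B$_m$)}}.
\end{cases}
\]
\end{theorem}

For uniform signs $\gamma=1-1/(3+2\alpha)$. Hence there is no $\delta>0$ for which the error $o(N)$ in
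the universality theorem of \cite{HM} can be replaced by $O(N^{1-\delta})$ for all $\rho$. The
correction does not come from the discretization of $\rho$, since it is absent for the GOE with the
same $V$.

\subsection{Second result: occupation measure and shape of the condensate}
Let
\[
\psi(t)=I^{-1}(1-t^a)_+^{1/(m-1)},
\]
which is a probability density on $[0,1]$. Put $p_i=0$ for all $i$ if $\lambda<\lambda_e$. For
$\lambda>\lambda_e$ put
\be\label{p}
p_i=r_c\,\delta_{i1}\quad\text{in case (G)},\qquad
p_i=\frac{r_c}{\tau N^\zeta}\,\psi\Big(\frac i{\tau N^\zeta}\Big)\quad\text{in cases (Z) and (B$_m$)}.
\ee

\begin{theorem}\label{T2}
Assume \eqref{V} and one of {\rm(G)}, {\rm(Z)}, {\rm(B$_m$)}. Fix $\lambda>\lt$ with
$\lambda\ne\lambda_e$, and any sequence $j_N=o(N)$. Conditionally on $\lambda_1\ge\lambda$, in
probability,
\[
\sum_ix_i^2\,\delta_{v_i}\to\rho_\lambda\ \text{ weakly},\qquad\qquad
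\max_{S\subset\{1,\dots,N\},\ |S|\le j_N}\ \sum_{i\in S}|x_i^2-p_i|\to0 .
\]
\end{theorem}

This answers McKenna's question for these models. Below $\lambda_e$, no set of $o(N)$ sites carries
positive mass. Above $\lambda_e$, the GOE eigenvector has mass $r_c$ on one site. In cases (Z) and
(B$_m$) the same mass $r_c$ condenses, but no set of $o(N^\zeta)$ sites carries positive mass. In the
localized phase $\lambda_e=\lt$, so this happens at every fixed level above the typical value.

\medskip\noindent{\bf Remark (moment matching).} Let $\xi$ have the law of the $m$-point Gauss
quadrature of the standard Gaussian measure. Its first $2m-1$ moments are Gaussian. The quadrature error
for a function is a positive multiple of its $2m$-th derivative at some point. Applied to
$y\mapsto e^{ty}$, this shows that (B$_m$) holds, with $d_m=m!/(2m)!$. So $H$ can match any given
number of moments of the GOE while its condensate occupies $N^\zeta\gg\sqrt N$ sites.

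\medskip\noindent{\bf Example (semicircle deformation).} Let $\rho$ be the semicircle law on $[-2,2]$,
an example treated in \cite{McK,LD}. Then $\alpha=\frac12$ and $b=(3\pi/2)^{2/3}$, and before the shift
$\lambda_e=3$. For uniform signs and $\lambda>3$ the condensate has order $N^{5/8}$ sites, and
\[
\log\P(\lambda_1\ge\lambda)=-N\cL(\lambda)
-\Big[\frac27\Big(\frac{25}{21}\Big)^{1/4}\Big(\frac{3\pi}2\Big)^{1/2}(\lambda-3)^{7/4}+o(1)\Big]N^{3/4}.
\]

\noindent{\bf Scope.} We do not treat complex matrices, the point $\lambda=\lambda_e$, or bounded laws
for which $d$ vanishes away from the origin.

\section{The tilted measure}

\subsection{Idea of the proof}
Fix the level $\lambda>\lt$, $\lambda\neq\lambda_e$, and put $\theta=\lambda-z_-$. Let $de$ be the
uniform probability measure on the unit sphere, and define
\[
Z_\theta=\int\exp\Big(\frac{N\theta}2e^TMe\Big)de .
\]
We have $\frac{N\theta}2e^THe=\sum_{i\le j}t_{ij}\xi_{ij}$, where
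$t_{ij}=\theta\sqrt{N/(1+\delta_{ij})}\,e_ie_j$. Therefore
\be\label{D}
\E\exp\Big(\frac{N\theta}2e^THe\Big)=\exp\Big(\frac{N\theta^2}4-D(e)\Big),\qquad
D(e)=\begin{cases}0&{\rm(G)}\\ \frac14N\theta^2\sum_ie_i^4&{\rm(Z)}\\
\sum_{i\le j}d(t_{ij})&({\rm B}_m).\end{cases}
\ee
Let $\P_e$ be the law of $H$ tilted by this exponential. The entries remain independent under $\P_e$.
Put
\[
F(\theta)=\frac{\theta^2}4+\frac12\Big[\theta z_--1-\log\theta-\int\log(z_--v)\rho(dv)\Big],
\]
and define finite, unnormalized measures $Q$ and $\pi$ by
\be\label{Q}
Q(de,dH)=\exp\Big(\frac{N\theta}2e^TMe-NF(\theta)\Big)de\,\P(dH)=\pi(de)\,\P_e(dH).
\ee
The density of $\pi$ is proportional to $\exp(-\frac{N\theta}2\sum_i|v_i|e_i^2-D(e))$. Without $D$ it
describes a free classical Bose gas, which condenses on site $1$ when $\lambda>\lambda_e$. Spreading
the condensate over $k$ sites costs $N(k/N)^a$, but it lowers $D$ to order $N^{mr/2}k^{-h}$. Balancing
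the two gives \eqref{balance}. We shall compare $Q$ with the conditioned matrix, with errors much
smaller than $N^\gamma$ in the exponent.

\subsection{Scales and standard tools}
Constants $c,C>0$ do not depend on $N$, and $N$ is always large. We write $|\pi|$ for total mass and
$\dist$ for the bounded Lipschitz distance between finite measures. Put $k=N^\zeta$ and
$A_i=\theta(z_--v_i)$. We use a cutoff $\ell$, a speed $n$, a constant $\cK$ and an error scale $R_N$:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|c|c|c|c}
&\ell&n&\cK&R_N\\\hline
\lambda<\lambda_e&0&N&0&\sqrt N\log N\\
\lambda>\lambda_e,\ {\rm(G)}&1&N^{(1-a)/2}&0&\log N\\
\lambda>\lambda_e,\ {\rm(Z)\ or\ (B}_m)&\lfloor N^{(\zeta+\gamma)/2}\rfloor&N^\gamma&\cK(\lambda)&\sqrt N\log N
\end{array}
\]
In every row $R_N+(\ell+1)\log N\ll n$. In the last two rows $n\ll NA_{\ell+1}$, and in the last one
$k\ll\ell$. A sequence of sets is called \emph{negligible} for a measure if its measure is at most
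$\exp(-(\cK+c)n)$ for some $c>0$.

We use the following known results.
\begin{itemize}
\item[(C)] \cite{Tal,GZ} Let $\Phi$ be a convex function of $H$ which is $1$-Lipschitz for the
Hilbert--Schmidt norm. Under $\P$, and under every $\P_e$, it deviates from its mean by more than $t$
with probability at most $C\exp(-cNt^2)$. Examples are $\lambda_1(H+W)$ for deterministic $W$, and
$N^{-1/2}\Tr\varphi(M)$ for convex $1$-Lipschitz $\varphi$.
\item[(L)] \cite{Lat} A symmetric matrix $X$ with independent centered entries satisfies
\[
\E\|X\|\le C\max_i\Big(\sum_j\E X_{ij}^2\Big)^{1/2}+C\Big(\sum_{i,j}\E X_{ij}^4\Big)^{1/4}.
\]
\item[(E)] \cite{Biane,McK} The upper edge of $\nu$ is $\lt$, and
$\int\nu(dy)/(\lambda-y)=\lambda-z_+$. Moreover $\lambda_1\to\lt$ in $\P$-probability. For (G) and
(B$_m$) the last statement follows from Theorem 2.7 and Remarks 2.10 and 2.12 of \cite{McK}. Case (Z)
follows from (G), because the GOE diagonal has vanishing norm.
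\end{itemize}
The next lemma is also of a standard kind. Its proof is in Appendix \ref{appA}. For a diagonal matrix
$W$ we write $G_W(z)=N^{-1}\Tr(z-W)^{-1}$.

\begin{lemma}\label{L1}
{\rm(a)} If $\varphi$ is smooth and $\int|\varphi''|<\infty$, then
$\P(|\Tr\varphi(M)-N\int\varphi\,d\nu|>t)\le C\exp(-ct^2)$.

{\rm(b)} There is $s_0>0$ with the following property. Let $W=V+sT$, with $T$ diagonal, $\|T\|\le1$ and
$|s|\le s_0$. Let $|z-z_+|\le3s_0$ and let $e$ be a unit vector. All of these are deterministic and may
depend on $N$. Then, in $\P$-probability,
\[
e^T\big(z+G_W(z)-H-W\big)^{-1}e-e^T(z-W)^{-1}e\to0 .
\]
\end{lemma}

\subsection{The spherical integral}
We need non-asymptotic versions of the estimates of \cite{GM}. Under $de$, for $1\le l<N$, the last
$N-l$ coordinates have density
\be\label{marg}
\frac{\Gamma(N/2)}{\Gamma(1/2)^{N-l}\,\Gamma(l/2)}\,(1-|y|^2)^{l/2-1},\qquad|y|<1 ,
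\ee
and the direction of the first $l$ coordinates is uniform and independent of them.

Let $A$ be symmetric with eigenvalues $a_1\le\dots\le a_N$, and put
${\cal I}(A)=\int\exp(-\frac N2e^TAe)\,de$. If $A>0$, restrict the Gaussian integral
$\int_{\mathbb R^N}\exp(-\frac N2y^TAy)\,dy$ to the unit ball. The integrand decreases along rays, so
the integral is at least ${\cal I}(A)$ times the volume of the ball. Stirling's formula gives
\be\label{Iup}
{\cal I}(A)\le C\sqrt N\exp(-N/2)\,(\det A)^{-1/2}.
\ee
Suppose instead that $a_1\le0$. Let $\tilde a_i\ge a_i$ be positive numbers with
$\sum_{i\ge2}1/\tilde a_i\le(1-\delta)N$. Then
\be\label{Ilow}
{\cal I}(A)\ge c\,\delta\exp(-N/2)\prod_{i\ge2}\tilde a_i^{-1/2}.
\ee
To see this, use \eqref{marg} with $l=1$ and $(1-|y|^2)^{-1/2}\ge1$. By Markov's inequality, a Gaussian
vector with variances $1/(N\tilde a_i)$ lies in the unit ball with probability at least $\delta$.

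Fix $\lambda'\in(\lt,\lambda)$. Choose a smooth $\chi>0$ such that $\chi(u)\ge u$ everywhere,
$\chi(u)=u$ for $u\ge\lambda-\lambda'$, and $\chi$ is constant for $u\le0$. Put
\[
U=\int\log(\lambda-y)\nu(dy),\qquad Y=\Tr\log\chi(\lambda-M)-NU,\qquad
\cJ(\vartheta)=\tfrac12(\vartheta\lambda-1-\log\vartheta-U).
\]
We have $U=\int\log(z_+-v)\rho(dv)+\frac12(\lambda-z_+)^2$. Indeed, by (E) both sides have derivative
$\lambda-z_+$ in $\lambda$, and their difference vanishes at infinity. Comparing with \eqref{L}, and
keeping $z_-$ fixed in $F$, we get
\be\label{JF}
\cJ(\vartheta)-F(\vartheta)=\cL(\lambda)-\tfrac14(\vartheta-\theta)^2\qquad\text{for all }\vartheta>0 .
\ee

\begin{lemma}\label{L2}
{\rm(a)} Outside an event of $\P$-probability at most $C\exp(-cN^2)$, the inequality
$\lambda_1\ge\lambda$ implies $\log Z_\theta\ge N\cJ(\theta)-Y/2-C$.

{\rm(b)} Let $1/N\le w\le1$. If $|\lambda_1-\lambda|\le w$ and $\lambda_2\le\lambda'$, then
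$\log Z_\vartheta\le N\cJ(\vartheta)-Y/2+C(Nw+\log N)$, locally uniformly in $\vartheta>0$.

{\rm(c)} For all unit vectors $e$ and all $t\ge R_N$ we have $\P_e(|Y|>t)\le C\exp(-ct^2)$. This holds
uniformly for bounded values of the tilt parameter.
\end{lemma}

\begin{proof}
(a) We have $Z_\theta=\exp(N\theta\lambda/2)\,{\cal I}(\theta(\lambda-M))$. Apply \eqref{Ilow} with
$\tilde a_i=\theta\chi(\lambda-\lambda_i)$. Its hypothesis holds with the stated probability, because
by Lemma \ref{L1}(a) and (E) the average $N^{-1}\sum_i1/\tilde a_i$ concentrates at
$(\lambda-z_+)/(\lambda-z_-)<1$.

(b) Apply \eqref{Iup} to $\vartheta(\lambda+2w-M)$, and use
\[
\log\det(\lambda+2w-M)\ge\log w+\sum_{i\ge2}\log(\lambda-\lambda_i)\ge NU+Y-\log N-C .
\]

(c) In cases (G) and (Z) the tilt adds to $H$ a deterministic matrix of bounded trace norm. This
changes $Y$ by $O(1)$, so Lemma \ref{L1}(a) applies. In case (B$_m$) we have
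$\E(d\P_e/d\P)^2\le\exp(N\theta^2)$. Use the Cauchy--Schwarz inequality, Lemma \ref{L1}(a) and
$R_N^2\gg N$.
\end{proof}

\subsection{The matrix at a fixed tilt}
Let $\sigma=\Delta\delta_0+\rho(dv)/(z_--v)$, a measure of mass $\theta$. Call $e$
\emph{$\eta$-regular} at level $\lambda$ if
\[
D(e)\le\eta N\qquad\text{and}\qquad\dist\Big(\theta\sum_ie_i^2\delta_{v_i},\ \sigma\Big)\le\eta .
\]
For such $e$, the squared eigenvector is described by the weights
\be\label{xhat}
\hat p_i=\frac{\theta(z_+-z_-)e_i^2+1/N}{(z_+-v_i)^2}.
\ee

\begin{lemma}\label{L3}
For each $\delta>0$ there are $\eta,c>0$, locally uniform in $\lambda$, with the following property. If
$e$ is $\eta$-regular and $T={\rm diag}(T_i)$ has $\|T\|\le1$, then with $\P_e$-probability at least
$1-\exp(-cN)$,
\[
|\lambda_1-\lambda|\le\delta,\qquad\lambda_2\le\lt+\delta,\qquad
\Big|\sum_iT_i(x_i^2-\hat p_i)\Big|\le\delta .
\]
\end{lemma}

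\begin{proof}
Arguing by contradiction, it suffices to prove an exponential bound along any sequence in which the
levels converge and $e$ is $o(1)$-regular.

\emph{Coupling.} We construct $H^0\sim\P$ and $H\sim\P_e$ such that
\be\label{couple}
\E\|H-H^0-\theta ee^T\|\to0 .
\ee
First, $\|\E_eH-\theta ee^T\|_{\rm HS}^2\le4D(e)/N\to0$. This is immediate for (G) and (Z). For
(B$_m$) we have $\E_e\xi_{ij}=t_{ij}-d'(t_{ij})$, and $d'^2\le2d$ because $d\ge0$ and $d''\le1$. In the
Gaussian cases it now suffices to take $H=H^0+\E_eH$.

In case (B$_m$), let $\xi^t$ have the law of $\xi$ tilted by $\exp(t\xi)$. These laws increase
stochastically with $t$, so the quantile coupling satisfies
\be\label{quant}
\E|\xi^t-\xi^{t'}|=|\E\xi^t-\E\xi^{t'}|\le C|t-t'| .
\ee
Then $X=H-H^0$ has $|X_{ij}|\le CN^{-1/2}$ and $\E|X_{ij}|\le C|e_ie_j|$. By (L),
\[
\E\|X-\E X\|\le C\big(\|e\|_\infty^{1/2}+N^{-1/8}\big).
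\]
Finally $\|e\|_\infty\to0$, because $t_{ii}^2/2-C|t_{ii}|\le d(t_{ii})\le D(e)=o(N)$. This proves
\eqref{couple}.

\emph{Eigenvalues.} By interlacing, $\lambda_2\le\lambda_1(M-\theta ee^T)$. The right side tends to
$\lt$ in probability by \eqref{couple} and (E), and (C) makes the convergence exponentially fast.

Let $z(s)$ be the top eigenvalue of $V+sT+\theta ee^T$. Partial fractions give
\be\label{pf}
\int\frac{\sigma(dv)}{z-v}=1+\frac{\lambda-f(z)}{z-z_-},\qquad\text{hence}\qquad
\int\frac{\sigma(dv)}{(z_+-v)^2}=\frac{f'(z_+)}{z_+-z_-}.
\ee
The first identity and the equation $\theta e^T(z-V)^{-1}e=1$ show that $z(0)\to z_+>0$. For small
$|s|$ the eigenvalue $z(s)$ is isolated, since all the others are at most $|s|$.

Put $W=V+sT$. An eigenvalue $y>\lambda_1(H^0+W)$ of $H^0+W+\theta ee^T$ is a root of
$\theta e^T(y-H^0-W)^{-1}e=1$, and the left side decreases in $y$. Apply Lemma \ref{L1}(b) at
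$z=z(s)\pm\delta'$ with $\delta'$ arbitrarily small, and then \eqref{couple}. For each small fixed $s$
this gives
\be\label{ys}
\lambda_1(M+sT)-y(s)\to0,\qquad y(s):=z(s)+G_{V+sT}(z(s)),
\ee
in $\P_e$-probability. By (C) the convergence is exponentially fast. In particular
$\lambda_1\to f(z_+)=\lambda$.

\emph{Eigenvector.} The spectral gap gives $|y''(s)|\le C$ for small $|s|$. First order perturbation
theory and \eqref{pf} give
\[
y'(0)=f'(z_+)\frac{\sum_iT_ie_i^2(z_+-v_i)^{-2}}{\sum_ie_i^2(z_+-v_i)^{-2}}
+\frac1N\sum_i\frac{T_i}{(z_+-v_i)^2}+o(1)=\sum_iT_i\hat p_i+o(1).
\]
By the variational principle and \eqref{ys}, outside an exponentially small event,
\[
s\,x^TTx\le\lambda_1(M+sT)-\lambda_1(M)\le s\,y'(0)+Cs^2 .
\]
Use this for one small positive and one small negative value of $s$.
\end{proof}

\subsection{The free part of the gas}
Write $\pi=\exp(-\cH)\,\hat\pi$, where
\begin{align*}
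\hat\pi(de)&=\exp\Big(\frac N2\Big[1+\log\theta+\int\log(z_--v)\rho(dv)\Big]
-\frac N2\sum_{i>\ell}A_ie_i^2\Big)de,\\
\cH(e)&=\frac N2\sum_{i\le\ell}A_ie_i^2+D(e)\ \ge0 .
\end{align*}
By \eqref{V} and the monotonicity of $\epsilon$, comparison of sums with integrals gives
\be\label{riem}
\sum_{i>\ell}\log(z_--v_i)=N\!\int\!\log(z_--v)\rho(dv)+O((\ell+1)\log N),\qquad
\frac1N\sum_{i>\ell}\frac{\delta_{v_i}}{z_--v_i}\to\frac{\rho(dv)}{z_--v}.
\ee

\begin{lemma}\label{L4}
We have $|\hat\pi|\le N^{C(\ell+1)}$. For every $\eta>0$ and $j_N=o(N)$, outside a
$\hat\pi$-negligible set,
\be\label{tail}
\dist\Big(\theta\sum_{i>\ell}e_i^2\delta_{v_i},\ \frac{\rho(dv)}{z_--v}\Big)\le\eta,\qquad
\max_{S\subset(\ell,N],\ |S|\le j_N}\ \sum_{i\in S}e_i^2\le\eta .
\ee
Moreover, outside a $\pi$-negligible set, $e$ is $\eta$-regular and
$|\theta\sum_{i\le\ell}e_i^2-\Delta|\le\eta$.
\end{lemma}

\begin{proof}
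Let $|T_i|\le1$ for $i>\ell$, let $A_T=\min\{A_i:T_i\ne0\}$, and let $0\le u\le A_T/2$. Apply
\eqref{Iup} to the diagonal matrix with entries $1/N$ for $i\le\ell$ and $A_i-uT_i$ for $i>\ell$. The
entries $1/N$ change the integral by a bounded factor. With \eqref{riem} we obtain
\[
\int\exp\Big(\frac{Nu}2\sum_{i>\ell}T_ie_i^2\Big)d\hat\pi
\le N^{C(\ell+1)}\prod_{i>\ell}\Big(1-\frac{uT_i}{A_i}\Big)^{-1/2}
\le N^{C(\ell+1)}\exp\Big(\frac u2\sum_{i>\ell}\frac{T_i}{A_i}+\frac{CNu^2}{A_T}\Big).
\]
Taking $u=0$ bounds $|\hat\pi|$. Taking $u=c\delta A_T$, with $0<\delta\le1$, gives
\be\label{chern}
\hat\pi\Big(\sum_{i>\ell}T_i\Big(e_i^2-\frac1{NA_i}\Big)>\delta\Big)
\le N^{C(\ell+1)}\exp(-c\delta^2NA_T).
\ee
Since $A_T\ge A_{\ell+1}$, this set is negligible. Finitely many test functions suffice to control the
distance, so \eqref{riem} yields the first bound in \eqref{tail}.

For the second bound, recall that $\rho$ has no atom at $0$. By the first bound, with a smaller
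$\eta$, there is $\eta'>0$ such that the sites $i>\ell$ with $v_i\ge-\eta'$ carry mass at most $\eta/2$
outside a negligible set. Let $S$ consist of at most $j_N$ of the remaining sites. Then
$\sum_S1/(NA_i)=o(1)$, and \eqref{chern} with $T=\mathbf 1_S$ is exponentially small in $N$. There are
only $\exp(o(N))$ such sets $S$.

The last assertion follows from \eqref{tail}, from $|e|=1$, from $\max_{i\le\ell}|v_i|\to0$, and from
$\pi(D>\eta N)\le\exp(-\eta N)|\hat\pi|$.
\end{proof}

\subsection{The interacting condensate}
In this subsection $\lambda>\lambda_e$ and we are in case (Z) or (B$_m$). Define
$\phi_e(t)=\theta ke_i^2$ for $(i-1)/k\le t<i/k$ and $i\le\ell$, and $\phi_e(t)=0$ for $t\ge\ell/k$.
For $\phi\ge0$ on $[0,\infty)$ define the Thomas--Fermi energy
\[
\cE(\phi)=\frac b2\int t^a\phi(t)\,dt+g\Big(\int\phi(t)^m\,dt\Big)^r .
\]
Appendix \ref{appB} shows that its unique minimizer of mass $\Delta$ is
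$\phi_*(t)=(\Delta/\tau)\,\psi(t/\tau)$, and that $\cE(\phi_*)=\cK$.

Put $y_i=(\theta\sqrt Ne_i^2)^m$. By \eqref{V} and \eqref{balance}, uniformly in $e$,
\be\label{scal}
\frac N2\sum_{i\le\ell}A_ie_i^2=n\Big[(1+o(1))\frac b2\int t^a\phi_e+o(1)\Big],\qquad
\sum_{i\le\ell}y_i=n^{1/r}\int\phi_e^m .
\ee
In case (Z) we have $D=g\sum_iy_i$. In case (B$_m$) we have $t_{ij}^{2m}=y_iy_j$ for $i<j$, and
$t_{ii}^{2m}=2^{-m}y_i^2$.

\begin{lemma}\label{L5}
We have $|\pi|\le\exp(-(\cK-o(1))n)$. For every $\delta>0$ the set $\{\|\phi_e-\phi_*\|_1>\delta\}$ is
$\pi$-negligible.
\end{lemma}

\begin{proof}
By Lemma \ref{L4}, $|\hat\pi|\le\exp(o(n))$, and $\int\phi_e$ is close to $\Delta$ outside a negligible
set. It is therefore enough to prove the following deterministic statement. If $\int\phi_e\to\Delta$
and $\limsup\cH(e)/n\le\cK$ along a subsequence, then $\cH(e)/n\to\cK$ and $\phi_e\to\phi_*$ in $L^1$
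along it.

We first find $\tilde\phi\ge0$ with
\be\label{lsc}
\|\tilde\phi-\phi_e\|_1\to0,\qquad\cE(\tilde\phi)\le\cH(e)/n+o(1).
\ee
In case (Z), take $\tilde\phi=\phi_e$ and use \eqref{scal}.

In case (B$_m$) the large coordinates must be removed. Let
$S=\{i:\theta\sqrt Ne_i^2>1/\log N\}$. The assumptions on $\xi$ give $d(t)\ge c\min(t^2,t^{2m})$. For
$i,j\in S$ this yields $d(t_{ij})\ge c(\log N)^{-2m}t_{ij}^2$, so
\[
Cn\ge D(e)\ge c\,N(\log N)^{-2m}\Big(\sum_{i\in S}e_i^2\Big)^2 .
\]
Since $\gamma<1$, the mass on $S$ tends to zero. Let $\tilde\phi$ be $\phi_e$ with the sites of $S$ set
to zero, and let
\[
\Sigma=\sum_{i\le\ell,\ i\notin S}y_i=\sqrt n\int\tilde\phi^m .
\]
Outside $S$ we have $y_i\le1$ and $|t_{ij}|\le1/\log N$. Summing over pairs $i<j\le\ell$ outside $S$,
\[
D(e)\ge(1-o(1))\,d_m\sum_{i<j}y_iy_j\ge(1-o(1))\,g\,(\Sigma^2-\Sigma).
\]
Hence $\Sigma=O(\sqrt n)$, and \eqref{lsc} follows from \eqref{scal}.

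The functions $\tilde\phi$ are bounded in $L^m$, and $\int t^a\tilde\phi$ is bounded. So no mass
escapes to infinity, and every weak $L^m$ limit point $\phi$ has mass $\Delta$. Each of the two terms
of $\cE$ is weakly lower semicontinuous. Thus
\[
\cK\le\cE(\phi)\le\liminf\cE(\tilde\phi)\le\limsup\cH(e)/n\le\cK .
\]
It follows that $\phi=\phi_*$, that $\cH(e)/n\to\cK$, and that both terms of $\cE$ converge. In
particular $\|\tilde\phi\|_m\to\|\phi_*\|_m$, so the convergence is strong in $L^m$. Since
$\int t^a\tilde\phi$ is bounded, it also holds in $L^1$.
\end{proof}

\section{The tail probability}

\subsection{Upper bound}
Let $\Omega$ be any event depending on $H$. By Lemma \ref{L2}(a), \eqref{Q} and \eqref{JF},
\[
\P(\Omega,\ \lambda_1\ge\lambda)\le C\exp(-N\cL(\lambda))\int_\Omega\exp(Y/2)\,dQ+C\exp(-cN^2).
\]
By Lemma \ref{L2}(c), the part of the integral where $Y>R_N$ is at most $C|\pi|\exp(-cR_N^2)$. Since
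$\log|\pi|\le C(\ell+1)\log N\ll R_N^2$, we obtain
\be\label{transfer}
\P(\Omega,\ \lambda_1\ge\lambda)\le\exp(-N\cL(\lambda)+CR_N)\,\big[Q(\Omega)+\exp(-cR_N^2)\big].
\ee
Take for $\Omega$ the whole space, so that $Q(\Omega)=|\pi|$. Lemma \ref{L4} in case (G), and Lemma
\ref{L5} in the other cases, give the upper bounds of Theorem \ref{T1}.

\subsection{Lower bound for $\lambda>\lambda_e$}
We must place $\lambda_1$ in a window of width $O(R_N/N)$, whereas Lemma \ref{L3} locates it only up to
$o(1)$. We therefore vary the tilt until the window is hit. The point is that by \eqref{JF} an error in
the tilt can only improve the bound at order $N$, so its size need not be controlled precisely.

Fix a small $\delta>0$ with $\Theta=[\lambda-\delta,\lambda+\delta]\subset(\lambda_e,\infty)$. At a
level $\vartheta\in\Theta$ we have $z_-=0$, and the tilt parameter is $\vartheta$ itself. A subscript
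$\vartheta$ marks the objects $Q,\hat\pi,\cH,D,\P_e$ at that level. The quantities $Y,\cJ,\cK,\phi_*$
still refer to $\lambda$.

\medskip\noindent{\bf Trial vectors.} Let $u\in\mathbb R^\ell$ be the unit vector with
$u_i\propto\phi_*(i/k)^{1/2}$. In case (G) take $u=1$. Let $\omega$ be uniform on the cap
$\{|\omega|=1,\ |\omega-u|\le1/N\}$, which has normalized measure at least $(3N)^{-\ell}$.

Independently, let $(g_i)_{i>\ell}$ be standard Gaussians, conditioned on the event
\[
\max_i|g_i|\le\log N,\qquad
\dist\Big(\frac1N\sum_{i>\ell}\frac{g_i^2}{|v_i|}\delta_{v_i},\ \frac{\rho(dv)}{|v|}\Big)\le\eta_N .
\]
If $\eta_N\to0$ slowly enough, this event has probability at least $1/2$. This follows from
\eqref{riem} and Chebyshev's inequality, because
$N^{-2}\sum_{i>\ell}v_i^{-2}\le C/(N|v_{\ell+1}|)\to0$. Put
$q=N^{-1}\sum_{i>\ell}g_i^2/|v_i|=\lambda_e+o(1)$, and define
\[
e(\vartheta)=\vartheta^{-1/2}\Big(\sqrt{\vartheta-q}\ \omega,\ \big(g_i/\sqrt{N|v_i|}\big)_{i>\ell}\Big).
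\]
This is a unit vector, and it is $C$-Lipschitz in $\vartheta$. Comparing its density with \eqref{marg},
by means of \eqref{riem} and Stirling's formula, gives
\be\label{law}
\text{law of }e(\vartheta)\ \le\ N^{C\ell}\,\hat\pi_\vartheta .
\ee

Next we bound the energy. Put $\cH_*=0$ in case (G), and $\cH_*=(\cK+C_0\delta)n$ otherwise, with $C_0$
large and independent of $\delta$. We claim that
\be\label{trial}
\cH_\vartheta(e(\vartheta))\le\cH_*\qquad\text{for all }\vartheta\in\Theta .
\ee
In case (G), $\cH_\vartheta=0$. In the other cases,
$\max_{i>\ell}e_i^2\le C\log^2N/n\ll1/k$, so $\sum_{i>\ell}y_i=o(n^{1/r})$. Also
$\|e\|_\infty^2\le C/k$. In case (B$_m$) we have $\zeta>\frac12$, so all the $t_{ij}$ are uniformly
small. In both cases, therefore, $D_\vartheta\le(1+o(1))\,g\,(\sum_iy_i)^r$. By \eqref{scal},
\[
\cH_\vartheta(e(\vartheta))/n\le\cE\Big(\frac{\vartheta-\lambda_e}\Delta\,\phi_*\Big)+o(1),
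\]
which proves \eqref{trial}. It follows also that $e(\vartheta)$ is $o(1)$-regular at level $\vartheta$.

\medskip\noindent{\bf Choice of the tilt.} In cases (Z) and (B$_m$), let $X(\vartheta)$ be the mean of
$\lambda_1$ under $\P_{\vartheta,e(\vartheta)}$. In case (G), take an independent GOE matrix $H^0$ and
let
\[
X(\vartheta)=\lambda_1\big(H^0+V+\vartheta\,e(\vartheta)e(\vartheta)^T\big).
\]
In all cases $X$ is a random function which is $CN$-Lipschitz. For (B$_m$) this follows from
\eqref{quant}.

By Lemma \ref{L3} and (C), with probability at least $1/2$ we have $X(\lambda-\delta)<\lambda$ and
$X(\lambda+\delta)>\lambda+\delta/2$. Put $w=R_N/N$. On that event, the set of $\vartheta$ for which
$X(\vartheta)\in[\lambda+w,\lambda+2w]$ has length at least $cN^{-2}$. By Fubini's theorem there is a
deterministic $\vartheta=\vartheta_N\in\Theta$ for which
\[
X(\vartheta)\in[\lambda+w,\lambda+2w]\quad\text{with probability at least }cN^{-2}.
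\]

Draw $H$ from $\P_{\vartheta,e(\vartheta)}$. In case (G) we do so using $H^0$, and then
$\lambda_1=X(\vartheta)$. By (C), Lemma \ref{L3} and Lemma \ref{L2}(c), each of the events
\[
|\lambda_1-X(\vartheta)|>w,\qquad\lambda_2>\lambda',\qquad|Y|>R_N
\]
has probability at most $C\exp(-c\log^2N)$. Hence the event
\[
\Omega_*=\{\lambda\le\lambda_1\le\lambda+3w,\ \lambda_2\le\lambda',\ |Y|\le R_N\}
\]
has probability at least $cN^{-2}$ in this experiment. By \eqref{law} and \eqref{trial},
\[
Q_\vartheta(\Omega_*)\ge N^{-C\ell}\exp(-\cH_*).
\]
On the other hand, Lemma \ref{L2}(b) and \eqref{JF} give
\[
Q_\vartheta(\Omega_*)=\exp(-NF(\vartheta))\,\E[Z_\vartheta\mathbf 1_{\Omega_*}]
\le\exp(N\cL(\lambda)+CR_N)\,\P(\lambda_1\ge\lambda).
\]
Thus $\log\P(\lambda_1\ge\lambda)\ge-N\cL(\lambda)-\cH_*-C(R_N+\ell\log N)$. In case (G) this is the
required bound. In the other cases let $N\to\infty$ and then $\delta\to0$. Theorem \ref{T1} is proved.
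\qed

\subsection{Lower bound for $\lambda<\lambda_e$}
For Theorem \ref{T2} we also need
\be\label{deloc}
\log\P(\lambda_1\ge\lambda)\ge-N\cL(\lambda)-o(N).
\ee
This order is covered by \cite{McK} except in case (Z). We give a short proof for all three cases.

Let $A={\rm diag}(A_i)>0$, and let $y$ be Gaussian with covariance $(NA)^{-1}$. The vector $e=y/|y|$
has density $(\det A)^{1/2}(e^TAe)^{-N/2}$ with respect to $de$. In probability,
$|y|^2\to G(z_-)/\theta=1$, and so $e^TAe\to1$. With probability tending to one we also have
$\|e\|_\infty\le N^{-1/2}\log N$, which implies $D(e)=o(N)$. On this typical set the density of $\pi$
is at least $\exp(-o(N))$ times that of $e$. Hence $|\pi|\ge\exp(-o(N))$.

By Lemmas \ref{L2}(c), \ref{L3} and \ref{L4}, for every small $\delta$,
\[
Q(|\lambda_1-\lambda|\le\delta,\ \lambda_2\le\lambda',\ |Y|\le R_N)\ge\exp(-o(N)).
\]
Lemma \ref{L2}(b) and \eqref{JF} then give
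$\P(|\lambda_1-\lambda|\le\delta)\ge\exp(-N\cL(\lambda)-C\delta N)$. Apply this at a level slightly
above $\lambda$ and let $\delta\to0$. Since $\cL$ is continuous, \eqref{deloc} follows.

\section{Eigenvector and occupation measure}

We now prove Theorem \ref{T2}. Divide \eqref{transfer} by the lower bound of Theorem \ref{T1}, or by
\eqref{deloc}. This shows that \emph{every $Q$-negligible event of $H$ has vanishing probability
conditionally on $\lambda_1\ge\lambda$}. So it suffices to prove the two assertions, up to an error
$C\delta$, outside a $Q$-negligible set of pairs $(e,H)$.

Fix $\delta>0$, and take $\eta\le\delta$ as in Lemma \ref{L3}. By Lemmas \ref{L4} and \ref{L5} we may
assume that $e$ is $\eta$-regular and satisfies \eqref{tail}. If $\lambda>\lambda_e$ we may also assume
that $|\theta e_1^2-\Delta|\le\delta$ in case (G), and that $\|\phi_e-\phi_*\|_1\le\delta$ in the other
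cases. Since $|\pi|\le\exp(o(N))$, we may assume that the conclusion of Lemma \ref{L3} holds
simultaneously for any given family of $\exp(o(N))$ matrices $T$.

\medskip\noindent{\bf Occupation measure.} Let $T$ run over finitely many test functions of $V$. Then
$\sum_ix_i^2\delta_{v_i}$ is within $C\delta$ of $\sum_i\hat p_i\delta_{v_i}$. By \eqref{xhat} and
regularity, the latter measure is within $C\delta$ of
\[
\frac{(z_+-z_-)\,\sigma(dv)+\rho(dv)}{(z_+-v)^2}
=\frac{\rho(dv)}{(z_+-v)(z_--v)}+\frac\Delta{z_+}\,\delta_0=\rho_\lambda .
\]

\medskip\noindent{\bf Profile.} Let $T$ run over the diagonal matrices with entries in $\{0,\pm1\}$ and
at most $j_N$ nonzero entries. There are $\exp(o(N))$ of them, so
\[
\max_{|S|\le j_N}\sum_{i\in S}|x_i^2-\hat p_i|\le\delta .
\]
It remains to compare $\hat p$ with $p$. For $i>\ell$ we have $p_i=0$ and $\hat p_i\le C(e_i^2+1/N)$.
By \eqref{tail}, these sites contribute at most $C\delta$ to $\sum_{i\in S}|\hat p_i-p_i|$.

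Sites $i\le\ell$ exist only when $\lambda>\lambda_e$. Then $z_-=0$, $v_\ell\to0$ and $\ell=o(N)$, so
\[
\sum_{i\le\ell}|\hat p_i-\theta e_i^2/z_+|\to0 .
\]
By \eqref{p}, $p_1=\Delta/z_+$ in case (G), and $p_i=\phi_*(i/k)/(z_+k)$ in the other cases. The
function $\phi_*$ is continuous with compact support. Our assumptions on $e$ therefore give
$\sum_{i\le\ell}|\theta e_i^2/z_+-p_i|\le C\delta$. Theorem \ref{T2} is proved. \qed

\appendix
\bigskip
\begin{center}{\large\bf Appendix}\end{center}

\section{Proof of Lemma \ref{L1}}\label{appA}

Let $W$ be a bounded real diagonal matrix and let $\operatorname{Im}w=\eta\in(0,1]$. By
\cite{Pastur,Biane}, the equation $\omega+G_W(\omega)=w$ has a unique solution $\omega_W(w)$ in the
upper half plane. The function $w-\omega_W(w)$ is the Stieltjes transform of a probability measure.
Hence $\operatorname{Im}\omega_W\ge\eta$ and $|\omega_W'|\le1+\eta^{-2}$. Put
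$\cR=\cR(w)=(w-H-W)^{-1}$. We claim that
\be\label{res}
\big\|\E\cR-(\omega_W(w)-W)^{-1}\big\|\le CN^{-1}\eta^{-9}.
\ee

The matrix $\E\cR$ is diagonal, because the law of $H$ is invariant under conjugation by diagonal sign
matrices. Put $\hat\omega=w-N^{-1}\E\Tr\cR$ and $\Pi_i=(\hat\omega-W_{ii})^{-1}$. Let $\cR^{(i)}$ be
the resolvent of the minor without row and column $i$, and let $H_i$ be the $i$-th column of $H$ without
its diagonal entry. Schur's formula reads
\[
1/\cR_{ii}=1/\Pi_i-\Xi_i,\qquad\Xi_i=H_{ii}+H_i^T\cR^{(i)}H_i-N^{-1}\E\Tr\cR .
\]
Interlacing gives $|\Tr\cR-\Tr\cR^{(i)}|\le C/\eta$. Revealing one row at a time then gives
${\rm Var}\Tr\cR\le CN/\eta^2$. The conditional variance of the quadratic form is at most
$C/(N\eta^2)$. Thus $|\E\Xi_i|\le C/(N\eta)$ and $\E|\Xi_i|^2\le C/(N\eta^2)$. From the identity
\[
\cR_{ii}=\Pi_i+\Pi_i^2\Xi_i+\Pi_i^2\Xi_i^2\cR_{ii}
\]
we get $|\E\cR_{ii}-\Pi_i|\le CN^{-1}\eta^{-5}$.

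Averaging over $i$ gives $\hat\omega+G_W(\hat\omega)=w+O(N^{-1}\eta^{-5})$. If this error bound is less
than $\eta/2$, then uniqueness and the bound on $\omega_W'$ give
$|\hat\omega-\omega_W(w)|\le CN^{-1}\eta^{-7}$. Otherwise the same inequality is trivial. This proves
\eqref{res}.

\medskip\noindent{\bf Part (a).} Take $W=V$. Since $|G_V(\hat\omega)-G(\hat\omega)|\le C/(N\eta^2)$,
the last step works with $G$ in place of $G_V$. It gives
\[
\Big|\E\Tr\cR-N\int\frac{\nu(dy)}{w-y}\Big|\le C\eta^{-7}.
\]
The Helffer--Sj\"ostrand formula, with an almost analytic extension of order $7$, yields
$\E\Tr\varphi(M)=N\int\varphi\,d\nu+O(1)$ for smooth compactly supported $\varphi$. This extends to
smooth Lipschitz $\varphi$, because (C) and (L) give $\P(\|M\|>t)\le C\exp(-cNt^2)$ for $t\ge C$. If
$\int|\varphi''|<\infty$, then $\varphi$ is a difference of two convex Lipschitz functions, and (C)
completes the proof.

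\medskip\noindent{\bf Part (b).} Put $y=z+G_W(z)$. Since $f(z_+)=\lambda>\lt$ and $f'(z_+)>0$, we can
choose $s_0$ and $c_0>0$ with two properties. First, $1+G_W'(z)\ge c_0$. Second, by (E), the event
$y-H-W\ge c_0$ has probability tending to one. On this event $e^T\cR(y)e$ equals
\[
\Phi(H)=\sup_{|u|\le1/c_0}\big[2u^Te-u^T(y-H-W)u\big].
\]
The function $\Phi$ is convex and Lipschitz, so $\Phi-\E\Phi\to0$ in probability by (C).

For a small fixed $t>0$ put $\omega=z+it$ and $w=\omega+G_W(\omega)$. Then
$\operatorname{Im}w\ge c_0t$ and $|w-y|\le Ct$, and $\omega=\omega_W(w)$. The variable $e^T\cR(w)e$ is
bounded, and on the event above it is within $Ct$ of $\Phi$. Taking its expectation and using
\eqref{res}, we find
\[
\E\Phi=e^T(z-W)^{-1}e+O(t)+o(1).
\]
Let $t\to0$. \qed

\section{The Thomas--Fermi profile}\label{appB}

Beta integrals give
\[
\int t^a\psi=\frac{m-1}{m-1+am},\qquad\int\psi^m=\frac{am}{m-1+am}\,I^{1-m}.
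\]
With these values, the definition of $\tau$ in \eqref{K} says exactly that
$\phi_*=(\Delta/\tau)\psi(\cdot/\tau)$ satisfies
\[
\frac b2t^a+grm\Big(\int\phi_*^m\Big)^{r-1}\phi_*(t)^{m-1}=\frac b2\max(t^a,\tau^a)
\qquad\text{for all }t\ge0 .
\]
The left side is the derivative of $\cE$ at $\phi_*$. By convexity, any $\phi\ge0$ of mass $\Delta$
satisfies
\[
\cE(\phi)-\cE(\phi_*)\ge\frac b2\int\max(t^a,\tau^a)\,(\phi-\phi_*)
=\frac b2\int_\tau^\infty(t^a-\tau^a)\,\phi\ \ge0 .
\]
The minimizer is unique because $\|\phi\|_m^{mr}$ is strictly convex. Finally,
\[
\cE(\phi_*)=\frac{b\Delta\tau^a}2\Big[\frac{m-1}{m-1+am}+\frac a{r(m-1+am)}\Big]=\cK(\lambda).
\]

\end{document}
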